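# Two scalars of memory suffice for semiglobal consensus on any smooth function over strongly connected networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much memory a network needs in order to agree exactly on a smooth function of its initial states. We consider a fixed, known, strongly connected digraph, and initial states in a prescribed compact box. We show that every $C^\infty$ function can be computed at an exponential rate by a $C^\infty$, time-invariant, distributed algorithm with two auxiliary scalar states in the entire network. One agent holds both states, and all other agents run a linear consensus law that does not depend on the function. One auxiliary state suffices if some partial derivative of the function is positive throughout the box. Both numbers are optimal among algorithms whose limit depends smoothly on the initial state, provided that each of the $n$ agents has at most $n-3$ neighbors. Real-analytic algorithms of the same kind may need memory linear in $n$ on graphs of bounded degree. The main tool is an exact representation theorem: on a compact box, every smooth function with a positive partial derivative is the time-one map of a scalar differential equation built from smooth functions of at most two variables.

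*Key words:* Network consensus; distributed function computation; memory complexity; exact controllability; superposition of functions.

## 1 Introduction

A sensor network that fuses its measurements has to agree on a specified function of the data, and that function need not be an average. Cortés [9] posed the problem of designing distributed continuous-time dynamics that drive all agents to $\chi(p_1(0),\dots,p_n(0))$ for a general function $\chi$. His systematic design applies when the gradient of $\chi$, up to a scalar factor, can be evaluated locally. This includes the weighted power means, but it is a strong restriction.

The known ways of removing the restriction add internal states, either to reconstruct all the data or to run many averaging processes in parallel. The number of added states then grows with $n$. We show that it need not grow at all. For smooth functions on a compact box, and on any known strongly connected digraph, two real variables at a single agent are enough. The algorithms are smooth differential equations, so they do not work by packing several numbers into the digits of one.

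*Literature review.* Algorithms without auxiliary states are known for averages [19], other linear functions [7], power means and related functions [2, 9], and the maximum and minimum [9]. Computation by anonymous agents with finitely many states is studied in [13]. Arbitrary functions can be computed by running consensus on vectors of length $n$ [17]. Alternatively, Kolmogorov's theorem [14] reduces a continuous function to $2n+1$ sums, a fact used for sensor networks in [12].

Two works are closest to ours. Sundaram and Hadjicostis [20] use observability of a linear iteration to let an agent recover all initial states, and hence any function of them. We borrow their use of observability, but our agent never stores the recovered data. Costello and Egerstedt [10] show that every linear map with positive determinant is the time-one map of a time-varying local rule on a connected graph.

For nonlinear maps, restricted families of vector fields are known to give approximate controllability [8, 16]. The exact theorem of Agrachev and Caponigro [1] requires a family closed under multiplication by all smooth functions, which distributed vector fields are not. Lie brackets and Fourier series are used for an exact realization problem of a different kind in [4]. Finite superpositions of smooth functions of fewer variables cannot represent all smooth functions [21]. Our proof uses the rapidly convergent iteration and analytic smoothing of Moser [18]. The idea of computing with a register that already holds data comes from [3, 5]. Our lower bounds adapt Hilbert's count of Taylor coefficients and the entropy method, see [15, 21].

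*Statement of contributions.* All results concern initial states in a prescribed compact set and, where a network is involved, a fixed digraph known to the designer.

On the design side, we prove (cf. Theorem 8) that on every strongly connected digraph, two auxiliary states at any chosen agent suffice for exact, exponentially fast consensus on any smooth function. One state suffices if the derivative of the function with respect to that agent's state is positive. No locality of the gradient is required. The proof rests on a representation result of independent interest (cf. Theorem 4): every smooth $F(x,y)$ with $\partial_xF>0$ is, on a compact box, the time-one map of a scalar equation $\dot x=v(t,x)+g(t)\cdot y$ with smooth $v$ and $g$. We also extend the theorem of [10] from linear maps to all orientation-preserving diffeomorphisms, on compact sets and strongly connected digraphs (cf. Corollary 11).

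On the analysis side, we consider exponentially convergent algorithms whose limit depends smoothly on the initial state. We show that the numbers one and two cannot be lowered when all out-degrees are at most $n-3$ (cf. Theorem 2 and Corollary 9). We also show that real-analytic algorithms may need $n-\Delta-1$ auxiliary states, where $\Delta$ is the largest out-degree (cf. Theorem 3).

*Organization.* Sections 2 and 3 give the preliminaries and the problem. Section 4 contains the lower bounds. Section 5 proves the representation theorem, and Section 6 builds the algorithms from it. Section 7 concludes.

*Notation.* Smooth means $C^\infty$. We write $\mathbf 1=(1,\dots,1)$ and $\operatorname{diag}(\mathbb R^n)=\mathbb R\mathbf 1$. For a vector $k$, $|k|$ is its $\ell^1$ norm. A box is a product of compact intervals. Throughout, $J$ is a compact interval with nonempty interior. The letter $C$ denotes positive constants that may change from line to line.

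## 2 Preliminary developments

### 2.1 Weighted digraphs

Let $\mathcal G$ be a digraph without self-loops on $\{1,\dots,n\}$, $n\ge2$. Its weights satisfy $a_{ij}>0$ if $(i,j)$ is an edge and $a_{ij}=0$ otherwise. An edge $(i,j)$ means that agent $i$ can read the state of its *out-neighbor* $j$. We denote by $\Delta$ the largest number of out-neighbors of a vertex. The Laplacian is given by $(Lh)_i=\sum_ja_{ij}(h_i-h_j)$. The digraph is *strongly connected* if there is a directed path from every vertex to every other.

### 2.2 Linear consensus with a leader

Choose any agent, label it $1$, and call it the *leader*. Given gains $\mu_2,\dots,\mu_n>0$, let the other agents execute

$$\dot p_i=\mu_i\sum_{j=1}^na_{ij}(p_j-p_i),\qquad i\in\{2,\dots,n\}.\tag{1}$$

With $y=(p_2,\dots,p_n)$, this reads $\dot y=Ay+bp_1$, where $A\mathbf 1+b=0$. The leader can measure $c\cdot y$, where $c=(a_{12},\dots,a_{1n})$.

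**Proposition 1 (Observable gains)** *Let $\mathcal G$ be strongly connected. Then $A$ is Hurwitz for all positive gains, and $(A,c^T)$ is observable for almost all positive gains.*

This is a variant of standard generic observability results, cf. [20], and is proved in the Appendix. We call such gains *observable*. For them, the curve $\varphi(t)=e^{A^Tt}c$ has linearly independent derivatives $\varphi(t),\dots,\varphi^{(n-2)}(t)$ at every $t$.

## 3 Problem statement

Agent $i$ has a state $p_i\in\mathbb R$ and an auxiliary state $z_i\in\mathbb R^{m_i}$, with $m_i\ge0$ and $z_i(0)=0$. The *memory* of the network is $m=\sum_im_i$. The model of [9] has $m=0$.

An *algorithm* is a smooth, time-invariant vector field $X$ on $\mathbb R^{n+m}$. We write $\xi=(P,z)$ for the full state, where $P=(p_1,\dots,p_n)$. Given $\chi:\mathbb R^n\to\mathbb R$, we say that $X$ *stably achieves $\chi$-consensus on $J^n$ over $\mathcal G$* if the following hold.

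**(P.1)** The derivatives $\dot p_i,\dot z_i$ depend only on the variables of agent $i$ and of its out-neighbors.

**(P.2)** There is an open, forward invariant set $U\supset J^n\times\{0\}$ such that the solution from each $\xi\in U$ converges to a point $\Lambda(\xi)\in U\cap(\operatorname{diag}(\mathbb R^n)\times\mathbb R^m)$. The map $\Lambda$ is smooth.

**(P.3)** For $P\in J^n$, the first $n$ coordinates of $\Lambda(P,0)$ equal $\chi(P)$. The solution from $(P,0)$ converges exponentially, with constants independent of $P\in J^n$.

Property (P.2) expresses that small errors in the state, including errors in the memory, cause small errors in the result. Our objective is to find the least memory with which (P.1)–(P.3) can be met.

Strong connectivity is necessary whenever $\chi$ depends on all its arguments. Indeed, if there is no path from $i$ to $j$, then $p_i(t)$ is independent of $p_j(0)$.

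## 4 Necessary conditions on the memory

Without memory, $\chi$ must be the identity on the diagonal, that is, $\chi(s\mathbf 1)=s$ on its range [9, Proposition 7]. The functions in this section satisfy this condition, so the obstructions come from the network.

**Theorem 2 (Lower bounds for smooth algorithms)** *Assume $\Delta\le n-3$. There are polynomials $\chi_0,\chi_1$, both the identity on the diagonal, such that*

*(i) all partial derivatives of $\chi_0$ are positive on $J^n$, and no algorithm with $m=0$ stably achieves $\chi_0$-consensus on $J^n$ over $\mathcal G$;*

*(ii) no algorithm with $m\le1$ stably achieves $\chi_1$-consensus on $J^n$ over $\mathcal G$.*

PROOF. Fix $P_0$ in the interior of $J^n$ with distinct first and second coordinates. The space of $k$-jets at $P_0$, that is, of Taylor polynomials of degree at most $k$, has dimension $D_k=\binom{n+k}{n}$. Every jet is the jet of a polynomial

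$$\frac1n\sum_ip_i+(p_1-p_2)Q(P),$$

which is the identity on the diagonal. If the jet is close to that of the average, then $Q$ can be taken small, and the partial derivatives are positive on $J^n$. It therefore suffices to exclude suitable jets.

Suppose that $X$ stably achieves $\chi$-consensus with $m\le1$. The first coordinate $\tilde\chi$ of $\Lambda$ is smooth and constant along solutions, and $\tilde\chi(P,0)=\chi(P)$ on $J^n$. Let $\xi_0=(P_0,0)$. Since $P_0$ is not a consensus state, $X(\xi_0)\ne0$.

Choose a coordinate hyperplane through $\xi_0$ transversal to $X$, and identify it with $\mathbb R^{n+m-1}$ with origin $\xi_0$. Let $\pi$ be the local projection onto it along solutions, and let $h$ be the restriction of $\tilde\chi$ to it. Then, locally,

$$\tilde\chi=h\circ\pi,\qquad \chi=h\circ\psi,\qquad\text{where }\psi(P)=\pi(P,0).\tag{2}$$

The $k$-jet of $\pi$ is a smooth function of the $k$-jet of $X$, as one sees by solving $D\pi\,X=0$ order by order. Each component of $X$ depends on at most $\Delta+2\le n-1$ variables. Hence the $k$-jet of $\psi$ depends smoothly on $O(k^{n-1})$ parameters, apart from finitely many choices of the hyperplane and of the location of the memory.

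(i) If $m=0$, then $h$ has $n-1$ variables. By (2), the $k$-jet of $\chi$ depends smoothly on $O(k^{n-1})$ parameters. For large $k$ this is less than $D_k$, so the attainable jets form a null set. Some jets arbitrarily close to that of the average are therefore unattainable.

(ii) We may assume $m=1$, by adding a state with $\dot z=-z$ if necessary. Suppose that $P_0$ is a nondegenerate critical point of $\chi$. We claim that $D\psi(P_0)$ is singular.

Otherwise, (2) shows that $\xi_0$ is a critical point of $\tilde\chi$ with Hessian of rank $n\ge3$. Since $\tilde\chi$ is invariant under the flow, all points of the trajectory from $\xi_0$ are critical, and so is its limit $\Lambda(\xi_0)$. Differentiating $\tilde\chi=\tilde\chi\circ\Lambda$ twice then shows that the rank of the Hessian at $\xi_0$ is at most that of $D\Lambda(\xi_0)$. The latter is at most two, because $\Lambda$ takes values in a plane. This proves the claim.

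After an orthogonal change of coordinates in the target, the last component of $\psi$ thus vanishes to second order at $P_0$. Monomials of $h$ in which the last variable has exponent greater than $k/2$ do not affect the $k$-jet of $\chi$. For large $k$, there are at least $k^n/C$ such monomials of degree at most $k$. The attainable jets with a nondegenerate critical point therefore lie in finitely many smooth images of manifolds of dimension at most

$$D_k-k^n/C+O(k^{n-1})<D_k-n.$$

The set of all jets with a nondegenerate critical point is open in a subspace of dimension $D_k-n$. Hence one of them is unattainable. •

**Theorem 3 (Lower bound for analytic algorithms)** *There is a real-analytic function $\chi$, equal to the identity on the diagonal and with positive partial derivatives on $J^n$, with the following property. If a real-analytic algorithm stably achieves $\chi$-consensus on $J^n$ over $\mathcal G$, then one of its components depends on at least $n$ variables. In particular, $m\ge n-\Delta-1$.*

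PROOF. After an affine change of variables, $J=[0,\pi]$. For $\alpha\in\mathbb Z_{\ge0}^n$, let the coefficients $c_\alpha$ be independent and uniform in $[-\delta e^{-|\alpha|},\delta e^{-|\alpha|}]$. Set

$$Q(P)=\sum_\alpha c_\alpha\prod_i\cos(\alpha_ip_i),\qquad \chi(P)=\frac1n\sum_ip_i+Q(P)-Q(p_1\mathbf 1).$$

For small $\delta>0$, every realization is analytic, is the identity on the diagonal, and has positive partial derivatives.

Fix integers $m$ and $B\geq1$, and for each component of $X$ fix a set of at most $n-1$ variables on which it may depend. Consider the analytic algorithms of this form that stably achieve consensus on some function $\chi_X$ and satisfy three bounds:

- solutions from $J^n\times\{0\}$ stay in $[-B,B]^{n+m}$;
- $X$ extends holomorphically, with bound $B$, to the complex $1/B$-neighborhood of this cube;
- $|p_1(t)-\chi_X(P(0))|\le Be^{-t/B}$ along these solutions.

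Countably many such classes contain all the algorithms to be excluded. It suffices to show that, with probability one, $\chi$ differs on $J^n$ from every $\chi_X$ in a given class.

Fix $C_1>0$ and let $k$ be large. Up to an error $e^{-C_1k}$ on the cube, $X$ is determined by Taylor polynomials of degree $O(k)$ at a bounded number of points. These have $O(k^{n-1})$ coefficients, each needed to $O(k)$ binary digits. So the class splits into $\exp(O(k^n))$ groups, within which the vector fields differ by at most $e^{-C_1k}$.

The class has a common Lipschitz constant on the cube. If $C_1$ is large, Gronwall's inequality at time $2Bk$ shows that the functions $\chi_X$ within a group differ by at most $e^{-k}$ on $J^n$.

If two realizations of $\chi$ are this close, then by orthogonality their coefficients $c_\alpha$ with $\alpha_2\ge1$ differ by at most $2^ne^{-k}$. At least $k^n/C$ of these indices have $|\alpha|\le k/2$. Each group thus accounts for probability at most

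$$(2^ne^{-k/2}/\delta)^{k^n/C}\le\exp(-k^{n+1}/C').$$

Summing over the groups and letting $k\to\infty$ gives probability zero. Finally, (P.1) allows a component to depend on at most $\Delta+1+m$ variables. •

## 5 Exact computation by a scalar differential equation

This section shows that one real register can evaluate any smooth function of its own content and of a vector $y$, provided that the derivative with respect to the content is positive. The register receives $y$ only through a scalar signal $\varphi(t)\cdot y$.

**Theorem 4 (Representation by a scalar flow)** *Let $\varphi:[0,1]\to\mathbb R^d$ be smooth, with $\varphi(t),\dots,\varphi^{(d-1)}(t)$ linearly independent for every $t$. Let $F(x,y)$ be smooth near a box $Q\subset\mathbb R\times\mathbb R^d$, with $\partial_xF>0$ on $Q$. Then there are bounded smooth functions $v(t,x)$ and $\gamma(t)$, vanishing for $t\notin[\frac13,\frac23]$, such that for every $(x_0,y)\in Q$ the solution of*

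$$\dot x=v(t,x)+\gamma(t)\,\varphi(t)\cdot y,\qquad x(0)=x_0,\tag{3}$$

*satisfies $x(1)=F(x_0,y)$.*

We will write $F$ as an infinite composition of elementary maps and execute them on consecutive time intervals. The difficulty is smoothness at the time where these intervals accumulate: the sizes of the maps must tend to zero faster than every power of the lengths of their intervals. The cost defined next keeps track of this requirement.

### 5.1 Moves, words and cost

Let $\mathcal D$ be the set of smooth maps $F(x,y)=x+f(x,y)$ such that $\partial_xF>0$ and $f$ is $2\pi$-periodic in every variable. We compose and invert maps in $x$, with $y$ fixed. With the $C^\infty$ topology, $\mathcal D$ is a metrizable topological group. It is convex, and hence connected.

We write $\exp(a)$ for the time-one map of $\dot x=a(x,y)$, and $[a,b]=a\,\partial_xb-b\,\partial_xa$. Let $r\ge1$ be an integer. A *move* is one of the following:

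- a *shift* $S_\kappa(x,y)=x+\kappa\cdot y$, with $\kappa\in\mathbb R^d$, whose *$r$-size* is $|\kappa|$;
- a *flow* $\exp(h)$, with $h=h(x)$ smooth and $2\pi$-periodic, whose *$r$-size* is $\|h\|_{C^r}$.

A *word* is a finite sequence of moves whose composition belongs to $\mathcal D$. We use the same symbol for a word and its composition. Its *$r$-cost* is the sum of the $r$th roots of the $r$-sizes of its moves. For $F\in\mathcal D$, define

$$\ell_r(F)=\inf\{s : F\text{ is a limit in }\mathcal D\text{ of words of $r$-cost at most }s\}\in[0,\infty].$$

Then $\ell_r$ is lower semicontinuous, and

$$\ell_r(F\circ G)\le\ell_r(F)+\ell_r(G),\qquad\ell_r(F^{-1})=\ell_r(F).\tag{4}$$

### 5.2 Maps near the identity have small cost

Fix $r$. In this subsection, constants depend only on $r$ and $d$. Set

$$\omega=3+r(3d+2),\qquad q=2r(\omega+3d+2)+4(9d+2\omega+1).$$

We use the complex strips

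$$\Omega(\rho,\sigma)=\{|\operatorname{Im}x|<\rho,\ |\operatorname{Im}y_i|<\sigma\text{ for all }i\},\qquad\Omega_\lambda=\Omega(\lambda^{-\omega},\lambda^{-1}).$$

The strip $\Omega_\lambda$ is much thinner in $x$ than in $y$. This permits fast oscillations in $x$, through which a very small shift produces a large change of phase.

**Lemma 5 (One correction step)** *There is $\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$ be an integer and let $e^{-\lambda}\le\varepsilon\le\lambda^{-q}$. Let $F\in\mathcal D$ be such that $F-\mathrm{id}$ extends holomorphically to $\Omega_\lambda$ with bound $\varepsilon$. Then there is a word $W$ of $r$-cost at most $1/\lambda$ such that $F\circ W^{-1}-\mathrm{id}$ extends holomorphically to $\Omega_{2\lambda}$ with bound $\varepsilon^{5/4}$.*

PROOF. Let $K=\lambda^\omega$, and expand $f=F-\mathrm{id}$ as $\sum_{k\in\mathbb Z^d}f_k(x)e^{ik\cdot y}$. Then $|f_k(x)|\le\varepsilon e^{-|k|/\lambda}$ for $|\operatorname{Im}x|<1/K$. Let $\bar f$ be the sum of the terms with $|k|\le\lambda^3$. On $\Omega(1/K,1/(2\lambda))$,

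$$|f-\bar f|\le\varepsilon\sum_{|k|>\lambda^3}e^{-|k|/(2\lambda)}\le C\varepsilon\lambda^de^{-\lambda^2/4}.\tag{5}$$

We first write $\bar f$ as a sum of brackets. For $|k|\le\lambda^3$, split

$$\varepsilon^{-1}e^{|k|/\lambda}f_k=g_1+g_2,$$

where $g_2$ is the Fourier term of frequency $2K$ in $x$. Both parts are bounded by $C$ on $|\operatorname{Im}x|<1/K$. For $\nu\in\{1,2\}$, the Fourier coefficient of $g_\nu$ at frequency $2\nu K$ is zero. Hence the functions

$$a(x,y)=e^{-|k|/\lambda}e^{i(\nu Kx+k\cdot y)},\qquad b(x)=e^{i\nu Kx}\int_0^xe^{-2i\nu Kw}g_\nu(w)\,dw$$

are periodic, holomorphic and bounded by $C$ on $\Omega_\lambda$. Direct differentiation gives

$$[a,b]=e^{-|k|/\lambda}g_\nu(x)e^{ik\cdot y}.$$

Sum over $k$ and $\nu$, and take real parts on the real domain, using $\operatorname{Re}[a,b]=[\operatorname{Re}a,\operatorname{Re}b]-[\operatorname{Im}a,\operatorname{Im}b]$. We obtain

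$$\bar f=\varepsilon\sum_{j=1}^M[a_j,b_j],\qquad M\le C\lambda^{3d}.\tag{6}$$

Here $a_j,b_j$ are real and periodic, and extend holomorphically to $\Omega_\lambda$ with bound $C$. Moreover, $b_j$ depends only on $x$, and

$$a_j(x,y)=a_j(x+\kappa_j\cdot y,0),\qquad|\kappa_j|\le\lambda^{3-\omega},\tag{7}$$

where $\kappa_j$ is the corresponding vector $k/(\nu K)$.

Next, let $W_s$ be the composition, over $j=1,\dots,M$, of the commutators

$$\exp(-sb_j)\circ\exp(-sa_j)\circ\exp(sb_j)\circ\exp(sa_j).$$

Let $s_0=1/(C_2\lambda^{3d}K)$, with $C_2$ large. For complex $|s|<s_0$, these $4M$ flows together displace a point of $\Omega(1/(2K),1/\lambda)$ by at most $1/(4K)$. Thus $W_s$ is holomorphic in $(s,x,y)$ on this domain, and $|W_s-\mathrm{id}|\le1/(4K)$. The same holds for the reversed composition $W_s^{-1}$.

The commutator formula gives $W_s=\mathrm{id}+s^2\sum_j[a_j,b_j]+O(s^3)$. By Cauchy's estimate in $s$, the remainder is at most

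$$CK^{-1}(|s|/s_0)^3\le C\lambda^{9d+2\omega}|s|^3\qquad\text{for }|s|\le s_0/2.$$

For large $\lambda$ we have $\sqrt\varepsilon\le s_0/2$, and we set $W=W_{\sqrt\varepsilon}$. By (5) and (6), on $\Omega(1/(2K),1/(2\lambda))$,

$$|F-W|\le C\lambda^{9d+2\omega}\varepsilon^{3/2}+C\varepsilon\lambda^de^{-\lambda^2/4}\le\varepsilon^{5/4}.$$

The last inequality holds for large $\lambda$ because $e^{-\lambda/4}\le\varepsilon^{1/4}\le\lambda^{-9d-2\omega-1}$. Since $\omega\ge2$, the map $W^{-1}$ sends $\Omega_{2\lambda}$ into $\Omega(1/(2K),1/(2\lambda))$. The identity $F\circ W^{-1}-\mathrm{id}=(F-W)\circ W^{-1}$ now gives the required bound.

It remains to estimate the cost. By (7),

$$\exp(\pm\sqrt\varepsilon\,a_j)=S_{-\kappa_j}\circ\exp(\pm\sqrt\varepsilon\,a_j(\cdot,0))\circ S_{\kappa_j},$$

so $W$ is a word with $8M$ moves. Each shift contributes at most $\lambda^{(3-\omega)/r}=\lambda^{-3d-2}$ to the cost. By Cauchy's estimate, each flow has $r$-size at most $C\sqrt\varepsilon K^r$, and so contributes at most $C\lambda^{\omega-q/(2r)}\le C\lambda^{-3d-2}$. The total is at most $C\lambda^{-2}\le1/\lambda$. •

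**Proposition 6 (Continuity of the cost)** *For every $r$, $\ell_r(F)\to0$ as $F\to\mathrm{id}$ in $\mathcal D$. Moreover, words are dense in $\mathcal D$.*

PROOF. Increase $\lambda_0$ so that $\lambda_0\ge16$ and $e^{-\lambda}\le\lambda^{-q}$ for $\lambda\ge\lambda_0$. We first show that, for integers $\lambda\ge\lambda_0$ and $F\in\mathcal D$ holomorphic on $\Omega_\lambda$,

$$\sup_{\Omega_\lambda}|F-\mathrm{id}|\le\lambda^{-q}\quad\Longrightarrow\quad\ell_r(F)\le2/\lambda.\tag{8}$$

The inequalities $e^{-\lambda}\le\varepsilon\le\lambda^{-q}$ are preserved under $(\lambda,\varepsilon)\mapsto(2\lambda,\varepsilon^{5/4})$. We can therefore iterate Lemma 5, starting from $F_0=F$ and $\varepsilon=\lambda^{-q}$. This gives $F_{j+1}=F_j\circ W_j^{-1}$, where $W_j$ has $r$-cost at most $2^{-j}/\lambda$ and

$$|F_j-\mathrm{id}|\le\lambda^{-q(5/4)^j}\quad\text{on }\Omega_{2^j\lambda}.$$

The widths of these strips decrease only geometrically, so Cauchy's estimates give $F_j\to\mathrm{id}$ in $C^\infty$. Thus $W_j\circ\dots\circ W_0=F_{j+1}^{-1}\circ F\to F$, which proves (8).

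Now let $F=\mathrm{id}+f\in\mathcal D$ with $\|f\|_{C^{q+d+4}}\le\delta$. Let $f^\lambda$ be the truncation of the Fourier series of $f$, in all $d+1$ variables, to frequencies of norm at most $\lambda$. Put $F^\lambda=\mathrm{id}+f^\lambda$. The coefficient of $f$ at frequency $k$ is at most $C\delta(1+|k|)^{-q-d-4}$. Hence, on the closure of $\Omega(2/\lambda,2/\lambda)$,

$$|f^\lambda|+|\nabla f^\lambda|\le C\delta,\qquad|f^{2\lambda}-f^\lambda|\le C\delta\lambda^{-q}.\tag{9}$$

Since $f^\lambda$ is real on the real domain, we also have $|\operatorname{Im}f^\lambda|\le C\delta/\lambda$ there.

Take $\delta$ small, independently of $\lambda$. Then $F^\lambda\in\mathcal D$. For $(w,y)\in\Omega(1/\lambda,1/\lambda)$, the map $x\mapsto w-f^\lambda(x,y)$ is a contraction of the strip $|\operatorname{Im}x|\le2/\lambda$. So $(F^\lambda)^{-1}$ extends holomorphically to $\Omega(1/\lambda,1/\lambda)\supset\Omega_\lambda$, with values in that strip. By (9),

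$$F^{2\lambda}\circ(F^\lambda)^{-1}-\mathrm{id}=(f^{2\lambda}-f^\lambda)\circ(F^\lambda)^{-1}$$

is bounded by $\lambda^{-q}$ on $\Omega_\lambda$. By (8), $\ell_r(F^{2\lambda}\circ(F^\lambda)^{-1})\le2/\lambda$ for all integers $\lambda\ge\lambda_0$.

Given an integer $\lambda_1\ge\lambda_0$, decrease $\delta$ so that $C\delta\le\lambda_1^{-q}$. Then (8) and (9) give $\ell_r(F^{\lambda_1})\le2/\lambda_1$. By (4),

$$\ell_r(F^{2^j\lambda_1})\le\frac2{\lambda_1}+\sum_{i\ge0}\frac2{2^i\lambda_1}=\frac6{\lambda_1}\qquad\text{for all }j.$$

Since $F^\lambda\to F$ in $C^\infty$, lower semicontinuity gives $\ell_r(F)\le6/\lambda_1$. As $\lambda_1$ is arbitrary, the first assertion follows.

Finally, $\{\ell_1<\infty\}$ is a subgroup that contains a neighborhood of the identity. Since $\mathcal D$ is connected, it is all of $\mathcal D$, so words are dense. •

### 5.3 Proof of the representation theorem

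Fix a smooth $\beta\ge0$ with compact support in $(0,1)$ and integral one. For an interval $I=[t_0,t_0+l]$, put $\beta_I(t)=l^{-1}\beta((t-t_0)/l)$.

**Lemma 7 (Shifts in short time)** *Let $\varphi$ be as in Theorem 4. For every interval $I\subset[0,1]$ of length $l>0$ and every $\kappa\in\mathbb R^d$, there is a smooth $\gamma$, supported in the interior of $I$, such that*

$$\int\gamma\varphi\,dt=\kappa,\qquad\sup|\gamma^{(j)}|\le C_j\,l^{-d-j}|\kappa|\quad\text{for all }j\ge0.$$

*The constants $C_j$ are independent of $I$ and $\kappa$.*

PROOF. Integration by parts gives

$$(-1)^i\int\beta_I^{(i)}\varphi\,dt=\varphi^{(i)}(t_0)+O(l),\qquad i=0,\dots,d-1,$$

uniformly in $t_0$. For $l$ below some $l_*>0$, the matrix with these columns has a uniformly bounded inverse. We can then take $\gamma$ to be a combination of $\beta_I,\dots,\beta_I^{(d-1)}$ with coefficients at most $C|\kappa|$. For a longer interval, use a subinterval of length $l_*/2$. •

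PROOF OF THEOREM 4. We first reduce to $F\in\mathcal D$. On an open box around $Q$, the maps

$$(x,y)\mapsto((1-s)x+sF(x,y),\,y),\qquad s\in[0,1],$$

form an isotopy of embeddings whose velocity field is parallel to the $x$-axis. Multiply this field by a compactly supported cutoff equal to one on the trace of $Q$. The resulting flow gives a map $\tilde F$ with $\partial_x\tilde F>0$, equal to $F$ on $Q$ and to the identity outside a compact set. Extend $\tilde F-\mathrm{id}$ periodically with a large period. Rescaling $x$ and $y$ by a common factor preserves the form of (3) and makes the period $2\pi$. So we may assume $F\in\mathcal D$.

By Proposition 6, there are open neighborhoods $N_r$ of the identity, with diameters tending to zero, such that $\ell_r<2^{-r}$ on $N_r$. By density, choose a word $W_0$ with $F_1=F\circ W_0^{-1}\in N_1$. If $F_r\in N_r$, then $F_r$ is a limit of words of $r$-cost at most $2^{-r}$. Choose such a word $W_r$ with $F_{r+1}=F_r\circ W_r^{-1}\in N_{r+1}$. Then

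$$W_r\circ\dots\circ W_0=F_{r+1}^{-1}\circ F\longrightarrow F.\tag{10}$$

List the moves of $W_0,W_1,\dots$ in order of execution, omitting those equal to the identity. If none remain, take $v=\gamma=0$. Otherwise give weight $\theta=1$ to each move of $W_0$. For $r\ge1$, give each move of $W_r$ the weight $\theta$ for which its $r$-size is $\theta^r$. The weights in $W_r$ sum to at most $2^{-r}$, so the total weight is finite. Assign to the moves consecutive intervals filling $[\frac13,\frac23)$, with lengths proportional to their weights.

On the interval $I$ of a flow $\exp(h)$, set $v=\beta_I(t)h(x)$ and $\gamma=0$. On the interval of a shift, set $v=0$ and take $\gamma$ from Lemma 7. Set both functions to zero elsewhere. On each interval, equation (3) executes the corresponding move exactly.

Smoothness needs to be checked only at $t=\frac23$. Fix $i,j\ge0$ and let $r>i+j+d$. On the interval of a move of $W_r$ with weight $\theta$,

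$$|\partial_t^j\partial_x^iv|+|\gamma^{(j)}|\le C_{ij}\,\theta^{\,r-d-j}\le C_{ij}2^{-r},$$

where $C_{ij}$ does not depend on $r$ or on the move. Each word has finitely many moves, so all derivatives tend to zero uniformly as $t\uparrow\frac23$. Hence $v$ and $\gamma$ are smooth and bounded.

When the moves of $W_r$ end, the solution of (3) equals $(W_r\circ\dots\circ W_0)(x_0,y)$. By continuity and (10), $x(1)=x(\frac23)=F(x_0,y)$. •

## 6 Distributed algorithms for χ-consensus

We now embed (3) in the network. The leader needs a clock and a register. While it computes, the state $p_1$ seen by the other agents must not depend on the register, since this would corrupt the signal that the leader is reading. A change of coordinates in the plane lets $p_1$ and one auxiliary state fill both roles.

**Theorem 8 (Consensus on any smooth function)** *Let $\mathcal G$ be a strongly connected weighted digraph, let agent $1$ be any agent, and fix observable gains in (1). Let $\chi:\mathbb R^n\to\mathbb R$ be smooth and let $T>0$. There is an algorithm that stably achieves $\chi$-consensus on $J^n$ over $\mathcal G$, in which agents $2,\dots,n$ have no auxiliary states and execute (1), and agent $1$ has*

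*(i) one auxiliary scalar state, if $\partial\chi/\partial p_1>0$ on $J^n$;*

*(ii) two auxiliary scalar states, in general.*

*For $P(0)\in J^n$, one has $p_1(t)=\chi(P(0))$ for all $t\ge T$. If $\chi(J^n)\subset J$, then also $P(t)\in J^n$ for all $t\ge0$.*

PROOF. Rescaling time multiplies all gains by a common factor and preserves observability, so we may take $T=3$. Choose smooth functions on $\mathbb R$ as follows:

- $\vartheta$ takes values in $J$, and $\vartheta'>0$;
- $\eta$ takes values in $[0,1]$, equals one on $(-\infty,0]\cup[3,\infty)$, and vanishes on $[1,2]$;
- $\rho(\tau)$ equals one for $\tau\le3$, is positive on $[3,4]$, and equals $5-\tau$ for $\tau\ge4$.

Define

$$w=\int_0^1\eta(t)e^{-At}b\,dt,\qquad\bar y(t)=\int_0^te^{A(t-s)}b\,(1-\eta(s))\vartheta(s)\,ds.$$

Neither depends on the initial states. We can make $w$ as small as we wish by making $\int_0^1\eta$ small.

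*Step 1: dynamics in internal coordinates.* Describe the leader by a clock $\tau$, a register $x$ and, in case (ii), a stored value $\sigma$. Initially $\tau=0$ and $x=\sigma=p_1(0)$. Set

$$p_1=\eta(\tau)x+(1-\eta(\tau))\vartheta(\tau),\tag{11}$$

$$\dot\tau=\rho(\tau),\qquad\dot x=v(\tau,x)+\gamma(\tau)\big(c\cdot y-c\cdot\bar y(\tau)+\sigma\big),\qquad\dot\sigma=0.\tag{12}$$

In case (i), $\sigma$ is omitted. The bounded functions $v,\gamma$ will be chosen to vanish for $\tau\notin(1,2)$.

We have $\tau(t)=t$ on $[0,3]$ and $x(t)=p_1(0)$ on $[0,1]$. On $[1,2]$ we have $p_1(t)=\vartheta(t)$, whatever the register does. Variation of constants in $\dot y=Ay+bp_1$ gives

$$y(t)=e^{At}Y+\bar y(t)\quad\text{for }t\in[1,2],\qquad Y=y(0)+p_1(0)w.$$

During this interval, therefore, $c\cdot y-c\cdot\bar y(\tau)=\varphi(t)\cdot Y$, where $\varphi(t)=e^{A^Tt}c$.

*Step 2: choice of $v$ and $\gamma$.* In case (i), let

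$$F(x,Y)=\chi(x,Y-xw).$$

Choose a box $Q$ that contains $J^n$ in its interior and on which $\partial\chi/\partial p_1>0$. For small $w$, we have $\partial_xF>0$ on $Q$, and $(p_1(0),Y)\in Q$ whenever $P(0)\in J^n$. Apply Theorem 4, with $d=n-1$, on the time interval $[1,2]$.

In case (ii), regard $(Y,\sigma)\in\mathbb R^n$ as the parameter, and let

$$F(x,Y,\sigma)=x-\sigma+\chi(\sigma,Y-\sigma w).$$

Here $\partial_xF=1$. The curve $(\varphi(t),1)$ satisfies the hypothesis of Theorem 4 with $d=n$. Indeed, $A$ is invertible, so $\varphi',\dots,\varphi^{(n-1)}$ are linearly independent. Apply the theorem on $[1,2]$, with a box containing all values of $(x(1),Y,\sigma)$ that arise from $J^n$.

In both cases, $x(t)=\chi(P(0))$ for $t\ge2$, and hence $p_1(t)=\chi(P(0))$ for $t\ge3$. Since $A$ is Hurwitz and $A\mathbf 1+b=0$, we have $y(t)\to\chi(P(0))\mathbf 1$. Also $\tau(t)\to5$. Both limits are approached exponentially, uniformly over $P(0)\in J^n$.

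*Step 3: making $p_1$ a state variable.* Choose $R$ such that $|x(t)|<R-1$ along all these solutions, and let $\Pi=[-1,7]\times[-R,R]$. For $M>0$, define

$$\zeta_1=M\tau-x+p_1,$$

with $p_1$ given by (11). We claim that $\Theta(\tau,x)=(p_1,\zeta_1)$ is an embedding of $\Pi$ for large $M$.

Along a line on which $M\tau-x$ is constant, the derivative of $p_1$ with respect to $\tau$ is

$$M\eta+\big[(1-\eta)\vartheta'+\eta'(x-\vartheta)\big].\tag{13}$$

Where $\eta=0$, we also have $\eta'=0$, so the bracket equals $\vartheta'>0$. By compactness, the bracket is positive on the part of $\Pi$ where $\eta<\eta_0$, for some $\eta_0>0$. On the rest of $\Pi$, the term $M\eta$ dominates when $M$ is large. So (13) is positive on $\Pi$.

Each such line meets $\Pi$ in a segment. It follows that $(\tau,x)\mapsto(p_1,M\tau-x)$ is injective on $\Pi$ with nonzero Jacobian. The same is then true of $\Theta$, which proves the claim.

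Let the leader's auxiliary state be $\zeta_1$ in case (i), and $(\zeta_1,\zeta_2)$ with $\zeta_2=\sigma-p_1$ in case (ii). It is zero initially. In these coordinates, (12) is a smooth law that depends only on the leader's own variables and on $c\cdot y$.

Let $\Pi_0=(-\frac12,6)\times(-R+1,R-1)$. Multiply the law by a cutoff in $(p_1,\zeta_1)$ that equals one on $\Theta(\Pi_0)$ and has compact support in the interior of $\Theta(\Pi)$, and extend it by zero. Together with (1), this defines a smooth vector field on $\mathbb R^{n+m}$ that satisfies (P.1). The solutions considered in Step 2 are unchanged.

*Step 4: stability.* Let $U$ consist of the states, expressed in the new coordinates, whose forward solution under (1), (11) and (12) keeps $(\tau,x)$ in $\Pi_0$. This set is forward invariant and contains $J^n\times\{0\}$.

If $\tau(0)\in(-\frac12,6)$, then $\tau$ stays in this interval and tends to $5$. For $t\ge4$, the register is constant and $p_1=x$. Membership in $U$ is thus decided on the time interval $[0,4]$, so $U$ is open. The limit state has $\tau=5$, $x=p_1=x(4)$ and $y=x(4)\mathbf 1$, with $\sigma$ unchanged. It belongs to $U$ and depends smoothly on the initial state. This proves (P.2), and Step 2 gives (P.3).

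Finally, suppose that $\chi(J^n)\subset J$. Whenever $\eta(\tau)>0$, the register equals $p_1(0)$ or $\chi(P(0))$. By (11), $p_1(t)\in J$ for all $t$. Under (1), the other states then remain in $J$ as well. •

Theorems 2 and 8 together give the exact memory requirement.

**Corollary 9 (Minimal memory)** *Let $\mathcal G$ be strongly connected with $\Delta\le n-3$. The least memory with which $\chi$-consensus can be stably achieved on $J^n$ over $\mathcal G$ for every $\chi$ in a class is*

*(i) one, for the class of smooth functions with positive partial derivatives on $J^n$;*

*(ii) two, for the class of all smooth functions.*

*Both values are unchanged if the classes are restricted to polynomials that are the identity on the diagonal.*

**Remark 10 (Disturbances and scope)** Suppose that an additive disturbance of sufficiently small size $\delta$ acts on all states during $[0,T]$. By Gronwall's inequality and (P.2), the agents still reach consensus, on a value within $C\delta$ of $\chi(P(0))$. We do not estimate $C$ or the leader's gains, and both may be very large. The leader's law depends on $\mathcal G$, on the gains in (1), and on $\chi$, $J$ and $T$. The construction does not cover unknown or switching topologies. •

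### 6.1 Time-varying algorithms without memory

If all agents have access to a common clock, the network can carry out arbitrary smooth changes of coordinates with no auxiliary states. For linear maps on connected undirected graphs, this is the result of [10].

**Corollary 11 (Distributed realization of diffeomorphisms)** *Let $\mathcal G$ be strongly connected, let $E\subset\mathbb R^n$ be compact, and let $\Psi$ be an orientation-preserving smooth diffeomorphism of $\mathbb R^n$. There is a smooth law $\dot P=u(t,P)$, with each $u_i$ depending only on $t$, $p_i$ and the states of the out-neighbors of $i$, such that $P(1)=\Psi(P(0))$ for all $P(0)\in E$.*

PROOF. The map $\Psi$ is smoothly isotopic to the identity. Cut off the velocity field of the isotopy away from the trace of $E$, and subdivide the time interval. On $E$, this writes $\Psi$ as a finite composition of compactly supported diffeomorphisms $H$ with $\sup\|DH-I\|<\frac12$.

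For each such $H$, the maps $H^{i}(P)=(H_1(P),\dots,H_i(P),p_{i+1},\dots,p_n)$ satisfy the same bound. They are therefore orientation-preserving diffeomorphisms. The factor $H^{i}\circ(H^{i-1})^{-1}$ changes only $p_i$, and its derivative in that variable is positive. It suffices to realize one such factor on an arbitrary box.

Take $i$ as the leader and choose observable gains. For one unit of time, let the other agents run $\dot y=Ay$, which is a distributed law. Meanwhile, let agent $i$ run $\dot p_i=v(t,p_i)+\gamma(t)\,c\cdot y$, with $v,\gamma$ given by Theorem 4. For a second unit of time, run $\dot y=-Ay$ and $\dot p_i=0$. This restores $y$ and leaves the desired value in $p_i$.

Concatenate these finitely many phases within $[0,1]$, reparametrizing each so that its vector field vanishes near its endpoints. •

## 7 Conclusions

On a known strongly connected digraph, and for initial states in a compact box, two scalars of memory at one agent suffice for exact consensus on every smooth function. One scalar suffices for functions with a positive partial derivative. Among smooth algorithms satisfying (P.1)–(P.3), these numbers are optimal when $\Delta\le n-3$, whereas analytic algorithms may need at least $n-\Delta-1$ scalars.

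Open questions include unbounded sets of initial states, merely continuous functions, and unknown or switching topologies. It would also be useful to quantify how sensitivity to noise grows as memory is reduced from order $n$ to a constant.

## References

[1] A. A. Agrachev and M. Caponigro. Families of vector fields which generate the group of diffeomorphisms. arXiv:0804.4403, 2008.

[2] D. Bauso, L. Giarré, and R. Pesenti. Nonlinear protocols for optimal distributed consensus in networks of dynamic agents. *Systems & Control Letters*, 55(11):918–928, 2006.

[3] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21(1):54–58, 1992.

[4] P. Berger, N. Gourmelon, and M. Helfter. Every diffeomorphism is a total renormalization of a close to identity map. arXiv:2210.09064, 2022.

[5] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: catalytic space. In *ACM Symposium on Theory of Computing*, pages 857–866, 2014.

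[6] C.-T. Chen. *Linear System Theory and Design*. Oxford University Press, third edition, 1999.

[7] X. Chen, M.-A. Belabbas, and T. Başar. Consensus with linear objective maps. arXiv:1502.01074, 2015.

[8] Y. Duan and Y. Cai. A minimal control family of dynamical systems for universal approximation. arXiv:2312.12903, 2023.

[9] J. Cortés. Distributed algorithms for reaching consensus on general functions. *Automatica*, 44(3):726–737, 2008.

[10] Z. Costello and M. Egerstedt. From global linear computations to local interaction rules. arXiv:1311.5959, 2013.

[11] M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proceedings of the Cambridge Philosophical Society*, 54:417–425, 1958.

[12] M. Goldenbaum, H. Boche, and S. Stańczak. Harnessing interference for analog function computation in wireless sensor networks. *IEEE Transactions on Signal Processing*, 61(20):4893–4906, 2013.

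[13] J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis. Distributed anonymous discrete function computation. *IEEE Transactions on Automatic Control*, 56(10):2276–2289, 2011.

[14] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114:953–956, 1957.

[15] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

[16] Q. Li, T. Lin, and Z. Shen. Deep learning via dynamical systems: an approximation perspective. arXiv:1912.10382, 2019.

[17] J. Melbourne, G. Saraswat, V. Khatana, S. Patel, and M. V. Salapaka. Convex decreasing algorithms: distributed synthesis and finite-time termination in higher dimension. arXiv:2007.13050, 2020.

[18] J. Moser. A rapidly convergent iteration method and non-linear partial differential equations, I and II. *Annali della Scuola Normale Superiore di Pisa*, 20:265–315 and 499–535, 1966.

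[19] R. Olfati-Saber and R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. *IEEE Transactions on Automatic Control*, 49(9):1520–1533, 2004.

[20] S. Sundaram and C. N. Hadjicostis. Distributed function calculation and consensus using linear iterative strategies. *IEEE Journal on Selected Areas in Communications*, 26(4):650–660, 2008.

[21] A. G. Vitushkin. On Hilbert's thirteenth problem and related questions. *Russian Mathematical Surveys*, 59(1):11–25, 2004.

## Appendix: proof of Proposition 1

We use a minimum principle. Let $S\subset\{2,\dots,n\}$, and suppose that $(Lh)_i=0$ on $S$ and $h\ge0$ off $S$. Then $h\ge0$. Otherwise a negative minimum would be attained in $S$ and would propagate along a directed path to vertex $1$, which is impossible.

Applying this to $\pm h$, with $h=0$ off $S$, shows that the principal submatrix of $L$ indexed by $S$ is nonsingular. In particular, $A$ is nonsingular. Its Gershgorin discs lie in the open left half-plane together with the origin, so $A$ is Hurwitz.

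We now choose the gains one at a time, in the manner of [11]. Number the agents by nondecreasing directed distance from vertex $1$. Let $A_k,c_k$ be the restrictions of $A,c$ to the indices $2,\dots,k$. The scalar pair $(A_2,c_2^T)$ is observable because $a_{12}>0$.

Suppose that positive gains $\mu_2,\dots,\mu_{k-1}$ make $(A_{k-1},c_{k-1}^T)$ observable, and temporarily set $\mu_k=0$. The last row of $A_k$ is then zero. We apply the Popov–Belevitch–Hautus test [6]: a pair is observable if and only if its output annihilates no eigenvector.

An eigenvector of $A_k$ with nonzero eigenvalue has last coordinate zero. It restricts to an eigenvector of $A_{k-1}$, so $c_k^T$ does not annihilate it.

Since $A_{k-1}$ is nonsingular, an eigenvector $h$ with eigenvalue zero can be normalized so that $h_k=1$. Extend it by zero to all vertices. Then $(Lh)_i=0$ for $2\le i<k$, and so $h\ge0$. A shortest path from $1$ to $k$ has its interior vertices in $\{2,\dots,k-1\}$. At each of these vertices, $h$ is a positively weighted average of its values at the out-neighbors. Positivity therefore propagates backward along the path from $k$, and $c_k\cdot h>0$.

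Thus $(A_k,c_k^T)$ is observable for $\mu_k=0$, and hence for small $\mu_k>0$. By induction, some positive gains make $(A,c^T)$ observable. The determinant of the observability matrix is then a nonzero polynomial in the gains, so it vanishes only on a null set. •
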